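# Best possible triangle inequalities for metric divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divergences $\mathcal D_\alpha$, $\alpha\in\mathbb R$, of Österreicher and Vajda include the total variation and the Hellinger, Jensen–Shannon and Le Cam divergences. Suitable powers of them are metrics. We ask how large $\mathcal D_\alpha(f,h)$ can actually be under given upper bounds on $\mathcal D_\alpha(f,g)$ and $\mathcal D_\alpha(g,h)$. For every $\alpha\le2$ we prove that the maximum is attained by three Bernoulli distributions. For every $\alpha>2$ this fails for some bounds, but distributions on three points always suffice. For the Le Cam divergence $\Delta\in[0,1]$ we describe all possible triangles explicitly. In particular, $\sqrt{\Delta/(3-\Delta)}$ is a metric, and the constant 3 cannot be decreased. The same inequalities hold for the integral (hockey-stick) extensions of these divergences to classes of sets closed under complementation and to density matrices. This gives the best possible triangle inequality for the quantum Jensen–Shannon divergence.

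**AMS subject classification:** 62B10, 94A17, 62G05.

**Key Words:** Metric divergences, Sharp triangle inequalities, Le Cam divergence, Jensen–Shannon divergence, Scheffé sets, Quantum divergences.

## 1 Introduction and basic notions

Let $f,g$ be probability densities on $\mathbb R^d$, and let $D_\phi(f,g)=\int g\,\phi(f/g)$ be their divergence for a convex function $\phi$ with $\phi(1)=0$. Berlinet and Vajda (2008) extended the selection inequality of Devroye and Lugosi (2001) to those divergences of which some power is a metric. Their examples are the divergences $\mathcal D_\alpha$ generated by

$$\phi_\alpha(t)=\frac{|\alpha|}{\alpha(\alpha-1)}\Big(2^{\alpha-1}(t+1)-(t^{1/\alpha}+1)^\alpha\Big),\qquad \alpha\ne0,1, \tag{1}$$

and by the limits $\phi_0(t)=|t-1|/2$ and $\phi_1(t)=t\ln t+(t+1)\ln\frac2{t+1}$. Thus $\mathcal D_0=\frac12\int|f-g|$ and $\mathcal D_2=\int(\sqrt f-\sqrt g)^2$. The Jensen–Shannon divergence is $JS=\mathcal D_1/2$, and the Le Cam divergence is

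$$\Delta(f,g)=4\mathcal D_{-1}(f,g)=\frac12\int\frac{(f-g)^2}{f+g}.$$

The power $\mathcal D_\alpha^{1/\max\{2,\alpha\}}$ is a metric by Österreicher and Vajda (2003) and Vajda (2009). For $\alpha=1$ see also Endres and Schindelin (2003).

Berlinet and Vajda end with the remark that stronger triangle inequalities should be available. For $0\ne\alpha\le2$ the gain cannot come from the exponent. These divergences are locally quadratic, so no power above $1/2$ is a metric (cf. Kafka, Österreicher and Vincze (1991) and Okamura (2025)). We therefore leave powers aside and ask for the *triangle function*

$$T_\alpha(a,b)=\sup\{\mathcal D_\alpha(f,h):\ \mathcal D_\alpha(f,g)\le a,\ \mathcal D_\alpha(g,h)\le b\},\qquad a,b\ge0. \tag{2}$$

It is classical for $\alpha=0$ and $\alpha=2$. We know of no earlier determination of it for any other $\alpha$.

**Example 1.** Let $\Delta(f,g)=\Delta(g,h)=1/5$. The metric $\sqrt\Delta$ gives $\Delta(f,h)\le0.8$. Hilbert space embeddings of the kind studied by Fuglede and Topsøe (2004) give more. The kernel $1-\Delta=\int 2fg/(f+g)$ is positive definite with unit diagonal, so $\arccos(1-\Delta)$ is a metric and $\Delta(f,h)\le0.72$. We shall see that the true maximum is $2/3$. It is attained by the Bernoulli distributions with parameters $1/2-1/\sqrt6$, $1/2$ and $1/2+1/\sqrt6$.

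We call Bernoulli distributions *coins*. Our main result, in Section 3, is that coins attain (2) for all $a,b$ if and only if $\alpha\le2$. Section 4 solves the Le Cam case in closed form.

Reductions to coins are known for a *pair* of distributions. Harremoës and Vajda (2011) showed that the joint range of two divergences is the convex hull of their range on coins. Nishiyama (2022) gave sharp bounds attained by coins. We use convexity in a similar way, but here there are three distributions and no convex hull is taken. The reduction rests on a curvature property of the family (1), proved in the Appendix, which reverses at $\alpha=2$.

Section 5 shows that no new triangles appear when the σ-algebra of events is replaced by a class of sets closed under complementation, or by the class of quantum tests. Virosztek (2021) and Sra (2021) proved that the square root of the quantum Jensen–Shannon divergence is a metric. We obtain the best possible form of their inequality, and its analogue for every $\alpha$.

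## 2 Triangles of metric divergences

In Sections 2–4 and in the Appendix we write $\phi=\phi_\alpha$. The function $\Phi(x,y)=y\phi(x/y)$ extends to a continuous, symmetric, convex and homogeneous function on $[0,\infty)^2$, and $\mathcal D_\alpha(f,g)=\int\Phi(f,g)$. The *sides* of a triple $(f,g,h)$ are the numbers

$$\big(\mathcal D_\alpha(f,g),\ \mathcal D_\alpha(g,h),\ \mathcal D_\alpha(f,h)\big).$$

Let $\mathcal R_\alpha\subset\mathbb R^3$ be the set of all these vectors. We need four elementary properties. For general facts on divergences see Liese and Vajda (2006).

**(i)** *Range and derivative.* We have $0\le\mathcal D_\alpha(f,g)\le2\phi(0)$. The bounds are attained exactly when $f=g$ and $f\perp g$, respectively. For $\alpha\ne0$ put $s=1/\alpha$, $\beta=1-\alpha$ and $\sigma=\operatorname{sign}\alpha$. Differentiation gives

$$\phi'(t)=\sigma\,\ell\Big(\frac{t^s}{1+t^s}\Big),\qquad \ell(u)=\int_{1/2}^u w^{\beta-1}\,dw. \tag{3}$$

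Hence $\phi''>0$ and $\phi'(1)=0$. By symmetry, $\phi'(t)$ increases to $\phi(0)$ as $t\to\infty$. The derivative $\partial_y\Phi(x,y)$ equals $\phi'(y/x)$ for $x>0$, and $\phi(0)$ for $x=0$.

**(ii)** *Standard measures.* Put $m=(f+g+h)/3$. Following Blackwell (1951), let $\xi$ be the law of $(f,g,h)/m$ under the density $m$. It is a probability measure with barycentre $(1,1,1)$ on

$$\Sigma=\{(x,y,z)\in[0,\infty)^3:\ x+y+z=3\},$$

and every such measure comes from some triple. The sides are the $\xi$-integrals of $\Phi(x,y)$, $\Phi(y,z)$ and $\Phi(x,z)$.

It follows that $\mathcal R_\alpha$ is compact and convex. So $T_\alpha$ is concave, symmetric and nondecreasing, and the supremum (2) is attained. A triple or measure attaining it is called *extremal*. A measure $\xi$ supported by at most two points comes from a triple of coins.

**(iii)** *The function $T_\alpha$ determines $\mathcal R_\alpha$.* If $0\le a,b\le c$, then

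$$(a,b,c)\in\mathcal R_\alpha\quad\text{if and only if}\quad c\le T_\alpha(a,b). \tag{4}$$

Indeed, let $c\le T_\alpha(a,b)$. Since $0\in\mathcal R_\alpha$, scaling the sides of an extremal triple gives a point $(a',b',c)\in\mathcal R_\alpha$ with $a'\le a$ and $b'\le b$. Scaling the sides of triples of equal or singular densities gives $(c,c,c)$, $(c,0,c)$ and $(0,c,c)$. The convex hull of these four points contains $(a,b,c)$.

**(iv)** *Coins.* The divergence of the coins with parameters $x,y\in[0,1]$ is

$$d_\alpha(x,y)=\Phi(x,y)+\Phi(1-x,1-y).$$

It is convex and vanishes only for $x=y$. Therefore it strictly increases when one parameter moves away from the other.

## 3 Extremal triangles

We call $(a,b)$ *regular* if $a,b>0$ and $T_\alpha(a,b)<2\phi(0)$. Since a power of $\mathcal D_\alpha$ is a metric, all pairs of sufficiently small positive numbers are regular.

**Theorem 1.**

(a) *If $\alpha\le2$, then for all $a,b\ge0$*

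$$T_\alpha(a,b)=\max\{d_\alpha(x,z):\ x,y,z\in[0,1],\ d_\alpha(x,y)\le a,\ d_\alpha(y,z)\le b\}. \tag{5}$$

*If moreover $\alpha\notin\{0,2\}$ and $(a,b)$ is regular, then every extremal measure is supported by at most two points.*

(b) *If $\alpha>2$, then for all $a,b\ge0$ there is an extremal triple of distributions on three points with $f=(x,1-x,0)$ and $h=(0,1-z,z)$. Formula (5) fails at every regular pair $(a,a)$.*

**Proof.** For $\alpha=0$ both sides of (5) equal $\min\{a+b,1\}$. For $\alpha=2$ the divergence is $2-2\cos\vartheta$, where $\vartheta\in[0,\pi/2]$ is the angle between $\sqrt f$ and $\sqrt g$ in $L_2$. Angles satisfy the triangle inequality, and the square roots of coins fill a quarter circle. This gives (5).

From now on let $\alpha\notin\{0,2\}$. If $ab=0$, then $T_\alpha(a,b)=\min\{a+b,2\phi(0)\}$. By continuity, both types of triples in the theorem attain this value. If $T_\alpha(a,b)=2\phi(0)$, an extremal triple has $f\perp h$. Its restriction to the algebra generated by $\{f>0\}$ is still extremal and is of both types. So let $(a,b)$ be regular, and let $\xi$ be any extremal measure.

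*Step 1: multipliers.* The concave nondecreasing function $T_\alpha$ has a supergradient $(\lambda_1,\lambda_2)\ge0$ at $(a,b)$. Thus every $(a',b',c')\in\mathcal R_\alpha$ satisfies

$$c'\le T_\alpha(a,b)+\lambda_1(a'-a)+\lambda_2(b'-b). \tag{6}$$

The point $(2\phi(0),0,2\phi(0))$ shows that $\lambda_1>0$. Similarly $\lambda_2>0$. Put

$$\Lambda(x,y,z)=\lambda_1\Phi(x,y)+\lambda_2\Phi(y,z)-\Phi(x,z).$$

By (6), $\xi$ minimizes $\int\Lambda\,d\xi$ among probability measures on $\Sigma$ with barycentre $(1,1,1)$. This minimum, as a function of the barycentre, is a convex minorant of $\Lambda$. It has a supporting affine function at the interior point $(1,1,1)$. By homogeneity there are therefore constants $\kappa_1,\kappa,\kappa_2$ such that

$$\Lambda(x,y,z)\ge\kappa_1x+\kappa y+\kappa_2z\quad\text{on }[0,\infty)^3, \tag{7}$$

with equality $\xi$-almost everywhere. Points of $\Sigma$ where equality holds will be called *contact points*.

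*Step 2: bounds on $\kappa$.* At a contact point the derivatives from the right satisfy

$$\lambda_1\partial_y\Phi(x,y)+\lambda_2\partial_y\Phi(z,y)\ge\kappa,$$

with equality if $y>0$. Since $\int y\,d\xi=1$, some contact point has $y>0$. This gives $\kappa>(\lambda_1+\lambda_2)\phi'(0+)$.

Since $\int x\,d\xi=\int y\,d\xi=1$, some contact point has $x>0$ and $x\ge y$. There $\partial_y\Phi(x,y)\le0$, so $\kappa\le\lambda_2\phi(0)$. The same argument applies to $z$. Altogether,

$$(\lambda_1+\lambda_2)\,\phi'(0+)<\kappa\le\phi(0)\min\{\lambda_1,\lambda_2\}. \tag{8}$$

*Step 3: counting the contact points.* For $(x,z)\ne(0,0)$ define

$$\Psi(x,z)=\min_{y\ge0}\big[\lambda_1\Phi(x,y)+\lambda_2\Phi(y,z)-\kappa y\big]. \tag{9}$$

The bracket is strictly convex in $y$. By (8) it tends to infinity with $y$, uniformly for bounded $x,z$. Hence the minimizer is unique, and $\Psi$ is continuous and homogeneous. Also by (8), $(0,3,0)$ is not a contact point. So the map $\theta=x/(x+z)$ sends the contact points one-to-one onto the zeros of

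$$\chi(\theta)=\Psi(\theta,1-\theta)-\Phi(\theta,1-\theta)-\kappa_1\theta-\kappa_2(1-\theta),\qquad 0\le\theta\le1.$$

This function is continuous, and it is nonnegative by (7). With $\psi(t)=\Psi(t,1)$ and $t=\theta/(1-\theta)$,

$$\chi''(\theta)=\frac{\phi''(t)}{(1-\theta)^3}\Big(\frac{\psi''(t)}{\phi''(t)}-1\Big),\qquad 0<\theta<1.$$

Theorem A1 in the Appendix shows that, under (8), the function $(2-\alpha)\psi''/\phi''$ first strictly decreases and then strictly increases. Either phase may be absent.

Let $\alpha<2$. Then there are $0\le\theta_1\le\theta_2\le1$ such that $\chi$ is strictly convex on $[0,\theta_1]$ and on $[\theta_2,1]$, and strictly concave on $[\theta_1,\theta_2]$. A nonnegative function has at most one zero in an interval of strict convexity. It has no zero in the interior of an interval of strict concavity. Thus there are at most two contact points, which proves (a).

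Let $\alpha>2$. Now convexity and concavity are interchanged, so $\chi$ has at most one zero in $(0,1)$. Hence $\xi$ is supported by at most three points: one with $z=0$, one with $x=0$, and one other. This is the form stated in (b).

*Step 4: failure of (5) for $\alpha>2$.* Suppose that a measure $\xi$ supported by at most two points is extremal for a regular pair $(a,a)$. The average of $\xi$ and its image under $x\leftrightarrow z$ is also extremal. By Step 3, on the support of this average $\theta$ takes at most one value in $(0,1)$. By symmetry that value can only be $1/2$.

Hence $\theta\in\{0,1/2,1\}$ on the support of $\xi$. Since $\int(x-z)\,d\xi=0$, the value 0 occurs if and only if the value 1 does. With at most two points this leaves only $f=h$ or $f\perp h$. Both contradict $0<T_\alpha(a,a)<2\phi(0)$. ∎

For the sum of two sides, the theorem gives an explicit answer for all $\alpha\le2$.

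**Corollary 1.** *Let $\alpha\le2$ and $0\le x\le1/2$. If $\mathcal D_\alpha(f,h)\ge d_\alpha(x,1-x)$, then every density $g$ satisfies*

$$\mathcal D_\alpha(f,g)+\mathcal D_\alpha(g,h)\ge2\,d_\alpha(x,1/2). \tag{10}$$

*Equality holds for the coins $x$, $1/2$, $1-x$.*

**Proof.** We claim that $T_\alpha(a,a)$ is always attained by coins of the form $z$, $1/2$, $1-z$ with $z\le1/2$. This is clear if $\alpha\in\{0,2\}$ or $a=0$. If $T_\alpha(a,a)=2\phi(0)$, some coins $0,y,1$ are extremal, and convexity of $d_\alpha$ allows us to replace $y$ by $1/2$.

In the remaining case, symmetrize an extremal measure as in Step 4. By Theorem 1(a) the result has at most two support points. Since $f\ne h$, the reflection $x\leftrightarrow z$ interchanges them. They therefore have equal weights, and the claim follows.

Now let $a$ be half of the left side of (10). Concavity and symmetry of $T_\alpha$ give

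$$d_\alpha(x,1-x)\le T_\alpha(a,a)=d_\alpha(z,1-z).$$

By (iv), $z\le x$, and so $d_\alpha(x,1/2)\le d_\alpha(z,1/2)\le a$. ∎

**Example 2.** Let $H$ be the binary entropy in natural units. If $JS(f,h)=\ln2-H(x)$, then

$$JS(f,g)+JS(g,h)\ge2H\Big(\frac{2x+1}4\Big)-H(x)-\ln2. \tag{11}$$

This is sharp at every value of $JS(f,h)$. The metric $\sqrt{JS}$ gives only the lower bound $JS(f,h)/2$.

## 4 Le Cam triangles

For the Le Cam divergence the maximization (5) can be carried out completely. Put

$$\omega(a)=\sqrt{\frac a{3-a}},\qquad 0\le a\le1.$$

**Theorem 2.**

(a) *The function $\omega(\Delta(f,g))$ is a metric. For $1<\gamma<3$ the function $\sqrt{\Delta/(\gamma-\Delta)}$ is not a metric.*

(b) *Let $0\le b\le a\le c\le1$. Densities with $\Delta(f,g)=a$, $\Delta(g,h)=b$ and $\Delta(f,h)=c$ exist if and only if*

$$\omega(c)\le\omega(a)+\omega(b)\qquad\text{when }a+c+5ac\le3, \tag{12}$$

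$$(c-a)^2\le b\,(a+c+2ac)(1-ac)\qquad\text{when }a+c+5ac>3. \tag{13}$$

**Proof.** Describe the coin with parameter $x$ by $P=2x-1\in[-1,1]$. For two coins $P<Q$, direct calculation gives

$$\Delta_{PQ}=\frac{(Q-P)^2}{4-(P+Q)^2},\qquad \omega(\Delta_{PQ})=\frac{Q-P}{2\sqrt{k_{PQ}}},\qquad k_{PQ}=3-P^2-PQ-Q^2>0. \tag{14}$$

The number $k_{PQ}$ is the slope of the chord of the cubic $3t-t^3$ over $[P,Q]$.

(a) By Theorem 1 it suffices to prove the triangle inequality for coins $P,Q,R$ with $P<R$. If $Q\notin(P,R)$, it follows from (iv). If $P<Q<R$, then $k_{PR}$ is the average of $k_{PQ}$ and $k_{QR}$ with weights proportional to $Q-P$ and $R-Q$. Jensen's inequality for $k\mapsto k^{-1/2}$ gives

$$\omega(\Delta_{PR})\le\omega(\Delta_{PQ})+\omega(\Delta_{QR}).$$

The coins $-1,0,1$ have Le Cam sides $1/3,1/3,1$. For them the triangle inequality for $\sqrt{\Delta/(\gamma-\Delta)}$ requires $3\gamma-1\le4(\gamma-1)$, that is, $\gamma\ge3$.

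(b) By (4), the sides $(a,b,c)$ occur as soon as the sides $(a,b',c)$ occur for some $b'\le b$. If $a=c$, we may take $b'=0$, and both (12) and (13) hold. So let $a<c$.

Suppose first that $a+c+5ac\le3$, which is equivalent to $\omega(a)\omega(c)\le1/4$. Condition (12) is necessary by (a). If it holds, put $r_1=\omega(a)$ and $r_2=\omega(c)-\omega(a)$, so that $0<r_2\le\omega(b)\le r_1$. Define

$$(P,Q,R)=\frac1N\,(-2r_1-r_2,\ r_1-r_2,\ r_1+2r_2),\qquad N=\sqrt{\tfrac34+r_1^2+r_1r_2+r_2^2}.$$

The inequality $r_1(r_1+r_2)\le1/4$ says exactly that $|P|\le1$. Also $P<Q<R\le|P|$, so these are coins. All three slopes in (14) equal $9/(4N^2)$. Hence the three values of $\omega$ are $r_1$, $r_2$ and $r_1+r_2$, as required.

Suppose next that $a+c+5ac>3$. The coins

$$P=-1,\qquad Q=\frac{3a-1}{1+a},\qquad R=\frac{3c-1}{1+c} \tag{15}$$

satisfy $\Delta_{PQ}=a$, $\Delta_{PR}=c$, and

$$\Delta_{QR}=b_0:=\frac{(c-a)^2}{(a+c+2ac)(1-ac)},\qquad P+Q+R=\frac{a+c+5ac-3}{(1+a)(1+c)}>0.$$

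Thus (13), which says that $b\ge b_0$, is sufficient.

Conversely, let the sides $(a,b,c)$ occur. Theorem 1 gives coins with $\Delta_{PQ}\le a$, $\Delta_{QR}\le b$ and $\Delta_{PR}\ge c$. Since $c>a\ge b$, we may assume by (iv) and reflection that $P<Q<R$. Move $Q$ up and $R$ down until $\Delta_{PQ}=a$ and $\Delta_{PR}=c$. This preserves the order and does not increase $\Delta_{QR}$.

Now let $P$ decrease to $-1$, with $Q$ and $R$ determined by these two equations. The motion ends at (15). Write $e_{XY}=2-X(X+Y)$, which is positive for distinct $X,Y\in[-1,1]$. By (14), the partial derivatives of $\omega(\Delta_{PQ})$ in $P$ and $Q$ are

$$-\tfrac34k_{PQ}^{-3/2}e_{QP}\qquad\text{and}\qquad\tfrac34k_{PQ}^{-3/2}e_{PQ}.$$

Hence $dQ/dP=e_{QP}/e_{PQ}>0$ and $dR/dP=e_{RP}/e_{PR}>0$. The sum $P+Q+R$ is therefore smallest at (15), and so it is positive throughout the motion. The derivative $d\Delta_{QR}/dP$ has the sign of

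$$e_{PQ}\,e_{QR}\,e_{RP}-e_{QP}\,e_{RQ}\,e_{PR}=2(P+Q+R)(Q-P)(R-Q)(R-P)>0.$$

Thus $\Delta_{QR}$ is also smallest at (15), and $b\ge b_0$. ∎

All triangles with sides at most $3/5$ fall under (12). In this range the triangle inequality for $\omega(\Delta)$ is the *only* relation among three Le Cam divergences. If two sides equal $a$, part (a) bounds the third by $4a/(1+a)$, which gives the value $2/3$ in Example 1.

## 5 Restricted divergences and the selection rule

Devroye and Lugosi restrict the total variation to classes of sets, whereas Berlinet and Vajda restrict their divergences to σ-algebras. This section shows that the triangle inequalities do not need a σ-algebra.

Let $\mathcal A$ be a set of *tests*, with a complementation $A\mapsto A^c$ and a distinguished element $\emptyset$. A *state* is a function $\mu:\mathcal A\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(A^c)=1-\mu(A)$. We have two cases in mind:

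- $\mathcal A$ is a class of Borel sets containing $\emptyset$ and closed under complementation, and the states are probability measures.
- $\mathcal A$ consists of the Hermitian matrices $0\le A\le I$ of a given size, and the states are density matrices, with $\mu(A)=\operatorname{tr}(\mu A)$.

For any convex $\phi$ with $\phi(1)=0$ define

$$D_\phi(\mu,\nu|\mathcal A)=\int_{(0,\infty)}E_\gamma(\mu,\nu)\,d\phi'(\gamma),\qquad E_\gamma(\mu,\nu)=\sup_{A\in\mathcal A}[\mu(A)-\gamma\nu(A)]-(1-\gamma)_+. \tag{16}$$

Here $E_\gamma\ge0$, and passing to complements gives

$$E_\gamma(\mu,\nu)=\gamma E_{1/\gamma}(\nu,\mu). \tag{17}$$

If $\mathcal A$ is a σ-algebra, (16) is the usual restricted divergence, by Taylor's formula (Liese and Vajda (2006)). For density matrices it is the quantum divergence of Hirche and Tomamichel (2024). For another approach to divergences over classes of sets see Wang and Lim (2025).

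**Theorem 3.** *For any three states $\mu_1,\mu_2,\mu_3$ there are densities $f,g,h$ on $\mathbb R$ such that, simultaneously for all $\phi$,*

$$D_\phi(\mu_1,\mu_2|\mathcal A)=D_\phi(f,g),\qquad D_\phi(\mu_2,\mu_3|\mathcal A)=D_\phi(g,h),\qquad D_\phi(\mu_1,\mu_3|\mathcal A)\le D_\phi(f,h).$$

The proof combines two known devices. One is the representation of a dichotomy by its power curve (Torgersen (1991)). The other is the composition of such curves, used for group privacy by Dong, Roth and Su (2022).

**Proof.** Let $F(u)$, $0\le u\le1$, be the upper boundary of the closed convex hull of the points $(\mu_2(A),\mu_1(A))$. Let $G(u)$ be the lower boundary of the closed convex hull of the points $(\mu_2(A),\mu_3(A))$. Both functions are continuous, with values in $[0,1]$. The function $F$ is concave with $F(1)=1$, and $G$ is convex with $G(0)=0$. Hence both are nondecreasing. Define densities supported by $[-1,2]$ as follows:

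$$(f,g,h)=\begin{cases}(F(0),\,0,\,0)&\text{on }[-1,0),\\ (F',\,1,\,G')&\text{on }[0,1],\\ (0,\,0,\,1-G(1))&\text{on }(1,2].\end{cases}$$

They give the interval $[-1,u]$, $0\le u\le1$, the probabilities $F(u)$, $u$ and $G(u)$. Since $F'$ is nonincreasing and $G'$ is nondecreasing,

$$\int(f-\gamma g)_+=\max_u\,[F(u)-\gamma u]=\sup_A\,[\mu_1(A)-\gamma\mu_2(A)],$$

$$\int(g-\gamma h)_+=\max_u\,[u-\gamma G(u)]=\sup_A\,[\mu_2(A)-\gamma\mu_3(A)].$$

For any test $A$, the choice $u=\mu_2(A)$ gives

$$\mu_1(A)-\gamma\mu_3(A)\le F(u)-\gamma G(u)\le\int(f-\gamma h)_+ .$$

Substitution in (16) proves the three relations. ∎

**Corollary 2.**

(a) *If $\Omega$ is nondecreasing and $\Omega(D_\phi)$ is a metric on densities, then $\Omega(D_\phi(\cdot,\cdot|\mathcal A))$ is a pseudometric on states.*

(b) *For every $\alpha$, the three divergences $\mathcal D_\alpha(\mu_i,\mu_j|\mathcal A)$ of any three states form a point of $\mathcal R_\alpha$. Hence all inequalities of Sections 3 and 4 hold for states.*

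**Proof.** The pairs $(\mu_1,\mu_2)$ and $(f,g)$ above have the same $E_\gamma$. By (17), so do the reversed pairs. Thus symmetry is inherited from densities. Clearly $E_\gamma(\mu,\mu)=0$, and the triangle inequality in (a) follows from Theorem 3. For (b), number the states so that the side joining $\mu_1$ and $\mu_3$ is the largest, and apply Theorem 3 and (4). ∎

**Example 3.** For density matrices and $\phi(t)=t\ln t$, formula (16) gives the relative entropy $S(\mu\|\nu)=\operatorname{tr}\mu(\ln\mu-\ln\nu)$. This is the formula of Frenkel (2023), in the form of Corollary 2.3 and Lemma 2.5 of Hirche and Tomamichel (2024).

The densities of Theorem 3 satisfy $\operatorname{tr}(x\mu_1+y\mu_2)_+=\int(xf+yg)_+$ for all real $x,y$. Put $\bar\mu=(\mu_1+\mu_2)/2$. Then $(\mu_1,\bar\mu)$ has the same $E_\gamma$ as $(f,(f+g)/2)$, and likewise for $\mu_2$ and $g$. Therefore

$$\tfrac12\mathcal D_1(\mu_1,\mu_2|\mathcal A)=JS(f,g)=\tfrac12S(\mu_1\|\bar\mu)+\tfrac12S(\mu_2\|\bar\mu).$$

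The right side is the quantum Jensen–Shannon divergence. Corollary 2(a) thus contains the theorem of Virosztek and Sra. Corollary 2(b) gives its best possible form: (5) with $\alpha=1$ and the inequality (11) hold for density matrices of any size at least 2. The bounds are attained by diagonal $2\times2$ matrices.

We return finally to the selection problem. Let $\mu_n$ be the empirical measure of a sample from $\mu$, with density $f$, and let $f_n^{(1)},f_n^{(2)}$ be two estimates which are densities. Let $\mathcal A_n$ consist of $\emptyset$, the generalized Scheffé sets $\{f_n^{(1)}>\gamma f_n^{(2)}\}$ for $\gamma>0$, and their complements. Such ratio classes were used for Hellinger estimation by Compton and Li (2026). Let $f_n^*$ be the estimate with the smaller value of $\mathcal D_\alpha(\cdot,\mu_n|\mathcal A_n)$, with ties broken arbitrarily.

**Corollary 3.** *Let $D=\Omega(\mathcal D_\alpha)$ be a metric with $\Omega$ nondecreasing, for instance $\omega(\Delta)$ when $\alpha=-1$. Then*

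$$D(f_n^*,f)\le3\min_iD(f_n^{(i)},f)+2\,\Omega\Big(2\phi_\alpha(0)\sup_{A\in\mathcal A_n}|\mu_n(A)-\mu(A)|\Big). \tag{18}$$

**Proof.** We use the argument of Devroye–Lugosi and Berlinet–Vajda. By (16), restriction to $\mathcal A_n$ increases no divergence and preserves the divergence between the two estimates. For either estimate $g$, Corollary 2(a) gives

$$D(f_n^*,g)=D(f_n^*,g|\mathcal A_n)\le2D(g,\mu_n|\mathcal A_n)\le2D(g,f)+2D(\mu,\mu_n|\mathcal A_n).$$

Let $\varepsilon$ be the supremum in (18). Then $E_\gamma(\mu,\mu_n)\le\varepsilon\min\{1,\gamma\}$, by (16) for $\gamma\ge1$ and by (17) for $\gamma<1$. A singular pair has $E_\gamma=\min\{1,\gamma\}$ and divergence $2\phi_\alpha(0)$. Hence $\mathcal D_\alpha(\mu,\mu_n|\mathcal A_n)\le2\phi_\alpha(0)\varepsilon$. The triangle inequality through $g$ gives (18). ∎

If the estimates are computed from an independent sample, $\varepsilon$ is at most the Kolmogorov statistic of their ratio, so $\varepsilon=O_P(n^{-1/2})$. By contrast, on the σ-algebra generated by this ratio, $\mu_n$ and $\mu$ are singular whenever the ratio has an atomless distribution under $\mu$. We make no claim that the factor 3 or the remainder in (18) is optimal.

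## 6 Appendix

This section proves the curvature property used in Step 3 of Theorem 1.

**Theorem A1.** *Let $\alpha\notin\{0,2\}$ and $\lambda_1,\lambda_2>0$, and let $\kappa$ satisfy (8). Put $\psi(t)=\Psi(t,1)$, with $\Psi$ given by (9). Then $\psi$ is smooth on $(0,\infty)$, and there is $t_0\in[0,\infty]$ such that $(2-\alpha)\psi''/\phi''$ strictly decreases on $(0,t_0)$ and strictly increases on $(t_0,\infty)$.*

**Proof.** We use the notation of (3). Note that $2-\alpha=1+\beta$.

*Step 1: a change of parameter.* By (8) and the implicit function theorem, the minimizer $y=y(t)$ in (9) is positive and smooth in $t$. Put

$$U=\frac{y^s}{t^s+y^s},\qquad V=\frac{y^s}{1+y^s},\qquad u=1-U,\qquad v=1-V.$$

Then $t^s=uV/(vU)$, and the stationarity condition for $y$ is

$$\lambda_1\ell(U)+\lambda_2\ell(V)=\sigma\kappa. \tag{19}$$

Consequently $K=\lambda_1U^\beta+\lambda_2V^\beta$ does not depend on $t$ (trivially so if $\beta=0$). Define

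$$p=\frac{\lambda_1U^\beta}K,\qquad q=\frac{\lambda_2V^\beta}K=1-p,\qquad S=uV+vU,\qquad M=pu+qv.$$

Differentiating (19) gives $p\,d\ln U+q\,d\ln V=0$. With $\tau=\ln(U/V)$ this means $d\ln U=q\,d\tau$ and $d\ln V=-p\,d\tau$. Hence $s\,d\ln t=-M\,d\tau/(uv)$, so $d\tau/dt$ never vanishes. The assertion is invariant under monotone changes of parameter, so we may use $\tau$ in place of $t$. Denoting $d/d\tau$ by a dot, we have

$$\dot U=qU,\qquad \dot V=-pV,\qquad \dot p=-\dot q=\beta pq. \tag{20}$$

*Step 2: the curvature ratio.* By stationarity and (3), $\psi'(t)=\sigma\lambda_1\ell(u)$. Also $\phi'(t)=\sigma\ell(w)$, where $w=uV/S$ and $\dot w=-UVM/S^2$. Therefore

$$\rho:=\frac{\psi''}{\phi''}=\frac{\lambda_1u^{\beta-1}\dot u}{w^{\beta-1}\dot w}=\frac{\lambda_1\lambda_2}K\cdot\frac{S^{1+\beta}}M.$$

Define $A$ and $B$ by

$$p+qA=\frac1{2U},\qquad q+pB=\frac1{2V}. \tag{21}$$

From (20) and (21),

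$$S=2UV(qA+pB),\qquad \dot S=2UVpq\,(B-A),\qquad \dot M=-(1+\beta)pq\,(v-u).$$

In particular $qA+pB>0$, and

$$\frac{\dot\rho}\rho=(1+\beta)pq\Big[\frac{B-A}{qA+pB}+\frac{v-u}{pu+qv}\Big]=(1+\beta)pq\,\frac{Bv-Au}{(qA+pB)M}.$$

Thus $(1+\beta)\dot\rho$ has the sign of $Bv-Au$. It suffices to show that $Bv-Au$ has a positive derivative at each of its zeros. It then has at most one zero, at which it passes from negative to positive values.

*Step 3: the derivative at a zero.* At a zero of $Bv-Au$ the numbers $A$ and $B$ have the same sign. They are positive because $qA+pB>0$. Differentiation of (21) gives

$$\frac{\dot A}A=-q+\beta p-(1+\beta)\frac pA,\qquad \frac{\dot B}B=p-\beta q+(1+\beta)\frac qB.$$

Since $\dot u/u=q-q/u$ and $\dot v/v=p/v-p$, we obtain

$$\frac d{d\tau}\ln\frac{Bv}{Au}=\frac qu+\frac pv-\beta+(1+\beta)\Big(\frac pA+\frac qB\Big).$$

As $q/u+p/v>1$, it remains to prove that

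$$(1+\beta)\Big(\frac pA+\frac qB\Big)\ge\beta-1. \tag{22}$$

For $|\beta|\le1$ the left side is nonnegative and the right side is nonpositive.

*Step 4: the case $|\beta|>1$.* Here $\sigma/\beta=-1/|\beta|$, so

$$\sigma\ell(r)=\frac{2^{-\beta}-r^\beta}{|\beta|},\qquad 0<r<1.$$

In particular $\phi(0)=\sup\phi'\le2^{-\beta}/|\beta|$. By (19) and the upper bound in (8),

$$K=(\lambda_1+\lambda_2)2^{-\beta}-|\beta|\kappa\ge2^{-\beta}\max\{\lambda_1,\lambda_2\}.$$

Hence $p\le(2U)^\beta$ and $q\le(2V)^\beta$. We also use Bernoulli's inequality in the form

$$p^{-1/|\beta|}=\Big(1+\frac qp\Big)^{1/|\beta|}\le1+\frac q{|\beta|p}.$$

If $\beta>1$, then (21) gives $p+qA\le p^{-1/\beta}\le1+q/(\beta p)$. So $A\le1+1/(\beta p)$, and

$$\frac pA\ge p-\frac p{\beta p+1}\ge p-\frac1{\beta+1}.$$

Adding the symmetric bound for $q/B$ gives $p/A+q/B\ge(\beta-1)/(\beta+1)$, which is (22).

If $\beta=-\gamma<-1$, then (21) gives $p+qA\ge p^{1/\gamma}\ge\gamma p/(\gamma p+q)$. So

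$$\frac pA\le\frac{\gamma p+q}{\gamma-1},\qquad\text{and symmetrically}\qquad\frac qB\le\frac{\gamma q+p}{\gamma-1}.$$

The sum is at most $(\gamma+1)/(\gamma-1)$. Multiplication by the negative number $1+\beta=1-\gamma$ gives (22). ∎

**Remark.** By (1), $\phi_\alpha(t)/(1+t)$ converges uniformly to $\phi_0(t)/(1+t)$ as $\alpha\to0$. Hence $\mathcal D_\alpha\to\mathcal D_0$ uniformly, and $T_\alpha(a,b)\to\min\{a+b,1\}$. The inequalities (5) therefore pass continuously into the triangle inequality for the total variation, as Berlinet and Vajda anticipated, although the best metric exponent jumps from $1/2$ to 1 at $\alpha=0$.

## References

A. Berlinet and I. Vajda (2008): Extensions of a Devroye–Lugosi theorem. Research Report 2240, ÚTIA AV ČR, Prague.

D. Blackwell (1951): Comparison of experiments. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 93–102.

S. Compton and J. Li (2026): Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

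L. Devroye and G. Lugosi (2001): *Combinatorial Methods in Density Estimation.* Springer.

J. Dong, A. Roth and W. J. Su (2022): Gaussian differential privacy. *J. Roy. Statist. Soc. B* **84**, 3–37.

D. M. Endres and J. E. Schindelin (2003): A new metric for probability distributions. *IEEE Trans. Inform. Theory* **49**, 1858–1860.

P. E. Frenkel (2023): Integral formula for quantum relative entropy implies data processing inequality. *Quantum* **7**, 1102.

B. Fuglede and F. Topsøe (2004): Jensen–Shannon divergence and Hilbert space embedding. *Proc. IEEE Int. Symp. Inform. Theory.*

P. Harremoës and I. Vajda (2011): On pairs of $f$-divergences and their joint range. *IEEE Trans. Inform. Theory* **57**, 3230–3235.

C. Hirche and M. Tomamichel (2024): Quantum Rényi and $f$-divergences from integral representations. *Comm. Math. Phys.* **405**; arXiv:2306.12343.

P. Kafka, F. Österreicher and I. Vincze (1991): On powers of $f$-divergences defining a distance. *Studia Sci. Math. Hungarica* **26**, 415–422.

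F. Liese and I. Vajda (2006): On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* **52**, 4394–4412.

T. Nishiyama (2022): On relations between tight bounds for symmetric $f$-divergences and binary divergences. arXiv:2210.09571.

K. Okamura (2025): Metrization of powers of the Jensen–Shannon divergence. *Kybernetika* **61**, 481–491.

F. Österreicher and I. Vajda (2003): A new class of metric divergences on probability spaces and its applicability in statistics. *Ann. Inst. Statist. Math.* **55**, 639–653.

S. Sra (2021): Metrics induced by Jensen–Shannon and related divergences on positive definite matrices. *Linear Algebra Appl.* **616**, 125–138.

E. Torgersen (1991): *Comparison of Statistical Experiments.* Cambridge University Press.

I. Vajda (2009): On metric divergences of probability measures. *Kybernetika* **45**, 885–900.

D. Virosztek (2021): The metric property of the quantum Jensen–Shannon divergence. *Adv. Math.* **380**, 107595.

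H. Wang and L.-H. Lim (2025): Glivenko–Cantelli for $f$-divergence. arXiv:2503.17355.
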